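# The Gradient Complexity of Sparse Portfolio Selection with Minimum Transaction Levels on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the variance that first-order methods can reach in portfolio selection with at most $K$ positions, each of absolute size at least $l$. The matrix of the problem is a Gaussian sample covariance matrix of $n$ assets with $T<n$ degrees of freedom. The population covariance is any matrix $\Sigma\succeq\sigma^2I$. We prove that a method using $T-s$ gradient evaluations and unlimited other computation is exponentially unlikely to find a feasible portfolio of sample variance below a constant times
$$\sigma^2\min\left\{\frac{s}{TK},\ \frac{l^2s\log(eT/s)}{\log n}\right\},$$
provided that $s$ exceeds a constant times $K\log(eT\log n/K)+\log n$. For independent assets of equal variance, under explicit conditions on the dimensions and constraints, this bound is attained up to a constant factor for every budget from $\log n$ to that limit. In the same model we give regimes in which a target variance takes at most $\log n$ gradients without minimum transaction levels and $(1-o(1))T$ gradients with them, although it remains feasible. The main tool is a counting lemma for the supports of sparse vectors near a subspace.

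**Keywords** Discrete constrained optimization · Semi-continuous variables · Cardinality constraint · Oracle complexity · Sparse portfolio selection

## 1 Introduction

This paper is concerned with the following sparse discrete problem:

$$\begin{aligned}\min_x\quad & x^\top Qx\\ \text{s.t.}\quad & \mathbf 1^\top x=1,\\ & R^\top x\ge r,\\ & x_j\in\mathcal D_j,\ j=1,\dots,n,\\ & \|x\|_0\le K.\end{aligned}\tag{1}$$

Here $x\in\mathrm R^n$ is a portfolio, $R$ is the vector of mean returns and $r$ is a return target. Each set $\mathcal D_j$ contains $0$ and no other point of $(-l,l)$, where $l$ is the minimum transaction level. A typical choice is $\mathcal D_j=[-1,-l]\cup\{0\}\cup[l,1]$. We take

$$Q=\tfrac1TX^\top X,\qquad X\in\mathrm R^{T\times n}\text{ with independent }N(0,\Sigma)\text{ rows},\qquad \Sigma\succeq\sigma^2I,\quad T<n,\tag{2}$$

where $\sigma>0$. This is the law of the sample covariance matrix of $T+1$ Gaussian observations. That matrix is independent of the sample mean, so we treat $R$ and $r$ as fixed. The condition on $\Sigma$ holds in every factor model with specific variances at least $\sigma^2$.

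Problems of this kind are NP-hard [2], and exact methods rely on branching and perspective reformulations [3]. Local methods are used for large instances. They include penalty decomposition [4], splitting [5], and the augmented Lagrangian proximal alternating (ALPA) method of Teng, Yang, Yu and Song [1]. The ALPA method was designed for domains that are unions of intervals, and was tested on (1) with up to 2152 assets. Each inner iteration costs one product with $Q$ and one sparse projection.

The theory in [1], like later work on augmented Lagrangian methods [6,7], concerns stationarity and local optimality. For (1) these properties say little about the objective value, since every feasible choice of support and intervals yields a local minimizer. The practical claim of [1], that cheap iterations produce good portfolios, rests on experiments. This leaves open how good a portfolio such iterations can produce, and whether the transaction levels add any difficulty to the cardinality constraint.

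The closest lower bounds concern other problems. Braverman, Hazan, Simchowitz and Woodworth [8] showed that estimating the least eigenvalue of a Wishart matrix takes linearly many products, and we use their conditioning argument. Celentano, Montanari and Wu [9] bounded the estimation error of first-order methods with a fixed number of iterations. Barriers for online or stable algorithms are known for discrepancy minimization [10], dense submatrices [11] and perceptron models [12]. Matrix–vector queries for the binary perceptron are studied in [13]. Two of our ideas have analogues in [10,11]: the last decisions of an algorithm face fresh randomness, and certain configurations of many good solutions do not exist.

In this paper we prove a lower bound for all methods that access $Q$ through products, for every $\Sigma$ in (2). It allows budgets up to $T-C(K\log(eT\log n/K)+\log n)$, whereas $T$ products determine $Q$ (Theorem 2). For independent assets, under the conditions of Corollary 1, we match it and find that the least variance attainable with $q$ products has order

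$$\frac{\sigma^2l^2\,(T-q)}{\log n}\,\log\frac{eT}{T-q}.\tag{3}$$

Thus $T/2$ products improve on $\log n$ products by only a constant factor. Moreover, (3) does not depend on $K$, while the optimal value is exponentially small in $K\log n/T$. This gives an unbounded gap to the optimum, which is polynomial in $n$ in a suitable regime (Theorem 5). To our knowledge, no lower bound on the gradient complexity of (1) has been published.

Subsection 1.1 fixes the notation and the class of methods. Section 2 proves the counting lemma and two Gaussian estimates. Section 3 describes the methods used for the upper bounds. Section 4 contains the lower and upper bounds, Section 5 compares them with the optimal value, and Section 6 concludes.

### 1.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_\Sigma=\|\Sigma^{1/2}y\|$. The corresponding distances are $\operatorname{dist}$ and $\operatorname{dist}_\Sigma$. For an index set $J$, $\mathbf 1_J$ is its indicator vector and $\mathrm R^J$ is the space of vectors supported on it. The vector $x_J$ is obtained from $x$ by setting the entries outside $J$ to zero. Column $j$ of $X$ is $X_j$. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume $n\ge3$ and $K\le T$, and put

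$$L=\log n,\qquad h=K\log(eTL/K)+L,\qquad \alpha=KL/T.$$

In all proofs we rescale so that $\sigma=1$. Then $\|y\|\le\|y\|_\Sigma$. Every feasible point of (1) belongs to

$$\mathcal E=\{x:\ \|x\|_0\le K,\ \ |x_j|\ge l\text{ for }j\in\operatorname{supp}x,\ \ \|x\|^2\ge1/K\}.$$

**Definition 1** A *$q$-product method* chooses vectors $z_1,\dots,z_q$ in turn, receives $Qz_t$ after choosing $z_t$, and finally returns a vector $x$. Each choice is an arbitrary measurable function of the earlier answers and an independent random seed. The method may know $\Sigma$ and all the constraints. We write $s=T-q$.

One product gives both the gradient and the value of the objective at a point. Projections, multiplier updates and all other computations are free.

## 2 Sparse vectors near a subspace

There are up to $n^K$ possible supports in (1). We first show that far fewer occur near a given subspace of dimension at most $T$. The result is a robust real analogue of the counting bounds for low-weight codewords in [14]. Its proof uses Maurey's sampling argument [15].

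**Lemma 1** *There is an absolute constant $C_0\ge1$ with the following property. For every subspace $V\subseteq\mathrm R^n$ with $\dim V\le T$ there is a family $\mathcal I(V)$ of at most $e^{C_0h}$ index sets such that, whenever $S=\operatorname{supp}x$ has at most $K$ elements, some $I\in\mathcal I(V)$ satisfies*

$$I\subseteq S,\qquad \|x_{S\setminus I}\|\le2\operatorname{dist}(x,V).$$

*In particular, if $l>0$ and $x\in\mathcal E$, then*

$$|S\setminus I|\le4\operatorname{dist}(x,V)^2/l^2.\tag{4}$$

*Proof* For an index set $I$, let $P^I$ be the orthogonal projector onto $V^I=\{v_{I^c}:v\in V\}$. Its trace is at most $T$. For $j\notin I$,

$$P^I_{jj}=\max\{v_j^2:\ v\in V,\ \|v_{I^c}\|\le1\},$$

so $P^I_{jj}$ does not decrease when indices other than $j$ are added to $I$.

Fix $x$ and start from $I=\emptyset$. To *test* $j$ means to ask whether $j\in S$ and, if so, to add $j$ to $I$. We repeat the first applicable step below, with $P=P^I$ and $x'=x_{S\setminus I}$.

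(a) If an untested index $j$ has $P_{jj}\ge L^{-5}$, test the smallest such index.

(b) If $\|Px'\|^2\le\frac34\|x'\|^2$, stop.

(c) Otherwise test, in increasing order, all elements of the set $D$ constructed below.

When the procedure stops, $\operatorname{dist}(x,V)\ge\operatorname{dist}(x',V^I)\ge\|x'\|/2$, as required.

In step (c), every $j\in S\setminus I$ is untested, so the column $P_j$ satisfies $\|P_j\|^2=P_{jj}<L^{-5}$. Let $a_1\ge a_2\ge\cdots$ be the absolute entries of $x'/\|x'\|$, and let $z^i$ be the sign vector of its $i$ largest entries. Then $x'/\|x'\|=\sum_i(a_i-a_{i+1})z^i$, and

$$\sum_i(a_i-a_{i+1})\sqrt i\le\sum_{i\le K}\frac{a_i}{\sqrt i}\le\sqrt{2L}.$$

By the triangle inequality, some $z=z^b$ satisfies $\|Pz\|^2\ge\beta b$, where $\beta=1/(3L)$. Since $\|Pz\|^2\le b^2L^{-5}$, we have $b\ge L^4/3$.

Put $m=\lceil144b/L^3\rceil\le147b/L^3$. Draw $j_1,\dots,j_m$ independently and uniformly from $\operatorname{supp}z$, and set $p=(b/m)\sum_iz_{j_i}P_{j_i}$. Then $\mathbb Ep=Pz$ and

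$$\mathbb E\|p-Pz\|^2\le b^2L^{-5}/m\le\beta^2b/16.$$

Fix a draw with $\|p-Pz\|\le\beta\sqrt b/4$. It satisfies $\|p\|\le2\sqrt b$ and $\langle p,z\rangle\ge3\beta b/4$. Define $D=\{j:|p_j|\ge\beta/2\}$, which is disjoint from $I$. We have $\sum_{j\in D\cap S}|p_j|\ge\beta b/4$. The bound on $\|p\|$ and the Cauchy–Schwarz inequality give

$$|D|\le144L^2b,\qquad |D\cap S|\ge b/(576L^2).$$

Step (c) therefore enlarges $I$, and makes at most $CL^4$ tests per added index. Given $V$ and $I$, the set $D$ is specified by $b$ and $m$ signed indices. This takes at most $CmL\le C|D\cap S|$ bits.

An index rejected in step (a) still has $P^I_{jj}\ge L^{-5}$ at the end, so there are at most $TL^5$ such indices. The whole run thus makes at most $CTL^5$ tests, of which at most $K$ are positive. It is determined by $V$, the test outcomes, and at most $CK$ bits describing the sets $D$ and the decision to stop. Hence there are at most $2^{CK}(CTL^5/K)^K\le e^{C_0h}$ possible final sets $I$. ∎

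Next we bound products of small eigenvalues. We use two classical facts [16, Theorems 3.2.11 and 3.2.15]. Let $W=G^\top G$, where $G$ is an $N\times j$ standard Gaussian matrix with $N\ge j$, and let $F$ be a fixed $j\times m$ matrix of rank $m$. Then, with independent factors,

$$\det W\sim\prod_{i=1}^j\chi^2_{N-j+i},\qquad \frac{\det(F^\top F)}{\det(F^\top W^{-1}F)}\sim\prod_{i=1}^m\chi^2_{N-j+i}.\tag{5}$$

**Lemma 2** *Suppose $4j\le N$, and let $\lambda_1\le\dots\le\lambda_j$ be the eigenvalues of $W$. For $1\le m\le j$ and $u\ge0$,*

$$\mathbb P\left(\lambda_1\cdots\lambda_m\le(N/16)^me^{-8u/N}\right)\le e^{-u}.$$

*Proof* Let $F$ be an independent $j\times m$ standard Gaussian matrix, and let $U$ contain orthonormal eigenvectors for $\lambda_1,\dots,\lambda_m$. Then

$$\det(F^\top W^{-1}F)\ge(\lambda_1\cdots\lambda_m)^{-1}\det(U^\top F)^2,$$

and $U^\top F$ is standard Gaussian given $W$. Take $p$-th moments with $p=\lfloor N/4\rfloor\ge\max\{j,N/8\}$. We have $\mathbb E(\chi^2_\nu)^p=\prod_{a=0}^{p-1}(\nu+2a)$, and $\mathbb E(\chi^2_\nu)^{-p}\le(\nu-2p)^{-p}$ for $\nu>2p$. Hence (5) gives

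$$\mathbb E(\lambda_1\cdots\lambda_m)^{-p}\le\left[\Big(\frac4N\Big)^p\prod_{a=0}^{p-1}\frac{j+2a}{1+2a}\right]^m\le\Big(\frac{16}N\Big)^{pm},$$

because the product is at most $\binom{j+p-1}{p}\le4^p$. Markov's inequality completes the proof. ∎

We now describe what a method knows after $t$ products. Fix its seed, assume $q<T$, and regard its output as $z_{q+1}$. Choose nested subspaces $V_t$ of dimension $t$ containing $z_1,\dots,z_t$, adding a direction by a fixed rule when a query is linearly dependent on the previous subspace. Let $\Pi_t$ be the orthogonal projector onto $XV_t$, and let $\mathcal F_t$ be generated by $\Pi_i$ and $\Pi_iX$ for $i\le t$.

For $z\in V_t$ we have $TQz=X^\top\Pi_tXz$. Thus $V_{t+1}$ is $\mathcal F_t$-measurable. Put

$$s_t=T-t,\qquad G_t=(I-\Pi_t)X,\qquad \rho_t(y)=\|\Pi_tXy\|,\qquad d_t(y)=\operatorname{dist}_\Sigma(y,V_t),$$

so that $\|Xy\|^2=\rho_t(y)^2+\|G_ty\|^2$. Part (i) below is a form of the conditioning lemma of [8].

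**Lemma 3** *Let $0\le t\le q$.*

(i) *Given $\mathcal F_t$, the matrix $G_t$, written in an orthonormal basis of the range of $I-\Pi_t$, has $s_t$ independent centered Gaussian rows $g$ with $\mathbb E\langle g,y\rangle^2=d_t(y)^2$.*

(ii) *Consider an $\mathcal F_t$-measurable family of at most $e^u$ subspaces of dimension at most $s_t/4$. With probability at least $1-2e^{-u}$, every $y$ in their union satisfies*

$$\tfrac14\sqrt{s_t}\,e^{-8u/s_t}d_t(y)\le\|G_ty\|\le2(\sqrt{s_t}+\sqrt u)\,d_t(y).\tag{6}$$

*Proof* Let $P_t$ project onto $\Sigma^{1/2}V_t$, and let $A_t=G_t\Sigma^{-1/2}$. We show by induction that, given $\mathcal F_t$, the matrix $A_t$ is standard Gaussian in the space $\{M:M=(I-\Pi_t)M(I-P_t)\}$. This holds for $t=0$.

Write $P_{t+1}=P_t+vv^\top$, where $v$ is $\mathcal F_t$-measurable. Conditionally, $a=A_tv$ is almost surely nonzero and is independent of $A'=A_t(I-vv^\top)$. With $\hat a=a/\|a\|$ we have $\Pi_{t+1}=\Pi_t+\hat a\hat a^\top$ and $A_{t+1}=(I-\hat a\hat a^\top)A'$. Given also $a$, this last matrix has the claimed law and is independent of $\hat a^\top A'$. Since $\mathcal F_t$, $a$ and $\hat a^\top A'$ determine $\mathcal F_{t+1}$, part (i) follows.

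For (ii), consider one subspace modulo the kernel of $d_t$. By (i), $G_t$ acts on it as a standard Gaussian matrix $G$ with $j\le s_t/4$ columns. Apply Lemma 2 with $m=1$ and parameter $2u$, together with the bound $\mathbb P(\|G\|>\sqrt{s_t}+\sqrt j+2\sqrt u)\le e^{-2u}$ from [17]. A union bound gives (6). ∎

## 3 Staged Selection Methods

This section gives two methods that will show the lower bound to be sharp. Their analysis needs the following assumption, which the lower bounds do not use.

**Assumption 1** *We consider a sequence of problems with $n\to\infty$ such that:*

(i) *$\Sigma=\sigma^2I$, and at least $n/3$ assets satisfy $R_j\ge r$;*

(ii) *every $\mathcal D_j$ contains $[l,1]$, and $0\le lK\le1/2$;*

(iii) *$\max\{K,L\}\le T<n$, $K\le n^{1/3}$ and $\alpha\ge300$.*

"With high probability" means with probability tending to one along this sequence.

### 3.1 Staged selection with few products

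Put $b=\lceil T/L\rceil$ and $B=\lfloor K/(3b)\rfloor$. Then $b\le2T/L$ and $\alpha/6-1\le B\le L/3$. Among the assets with $R_j\ge r$, fix disjoint groups $J_0,\dots,J_B$ of size $\lfloor n/(6L)\rfloor$ and a further group $J_*$ of size $\lfloor n/6\rfloor$.

Each stage buys assets that hedge the current portfolio, with weights that shrink geometrically until they reach $l$. For $l=0$ this is close to successive encoding in sparse regression codes [18].

**Staged selection method for (1):**
Let $x^0$ spread a total weight of $1/2$ equally over $\lfloor K/3\rfloor$ assets of $J_0$. Set $i=1$.

(1) Compute $Qx^{i-1}$ and $\nu_{i-1}=\|Xx^{i-1}\|=(T\langle x^{i-1},Qx^{i-1}\rangle)^{1/2}$.

(2) Put $\xi_j=T(Qx^{i-1})_j/\nu_{i-1}$. Let $S_i$ consist of the first $b$ indices $j\in J_i$ with $-2\sqrt L\le\xi_j\le-\sqrt L$. If there are too few, stop with failure.

(3) Set $w_i=\max\{l,\ \nu_{i-1}/(6b\sqrt L)\}$ and $x^i=x^{i-1}+w_i\mathbf 1_{S_i}$.

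(4) If $i=B$, return $x^B/\mathbf 1^\top x^B$. Otherwise increase $i$ by one and go to step (1).

### 3.2 Completion with a large budget

If the columns of $Z$ form a basis of $V_q$, then

$$\rho_q(y)^2=T\,y^\top QZ(Z^\top QZ)^{-1}Z^\top Qy.$$

The seminorm $\rho_q$ can therefore be computed from the answers. For $q=T$ it equals $\|Xy\|$ almost surely, so $T$ products determine $Q$.

**Completion method for (1), with $L\le q<T$:**

(1) Compute $x^B$ by staged selection. Query $x^B$, and then further vectors until $q$ products have been used.

(2) Set $m=\lceil55b\log(eT/s)\rceil$. Find $J\subseteq J_*$ with $|J|=m$ that minimizes $\rho_q(x^B+l\mathbf 1_J)$.

(3) Set $\bar x=x^B+l\mathbf 1_J$ and return $\bar x/\mathbf 1^\top\bar x$.

*Remark 1* Staged selection takes polynomially many arithmetic operations. The completion method uses exhaustive search, and serves only to show what $q$ products make possible.

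## 4 Complexity Analysis

### 4.1 Lower bounds

Here $l>0$ and $\Sigma$ is arbitrary subject to (2). The distance from the output to $V_t$ decreases from at least $K^{-1/2}$ to zero. At the step where it becomes small, Lemma 1 leaves few possible supports, while $G_t$ is still unknown to the method. This observation gives a first bound.

**Theorem 1** *Suppose $s=T-q\ge4K$. The probability that a given $q$-product method returns a feasible point of (1) with*

$$x^\top Qx<c\,\sigma^2\,\frac sT\min\Big\{\frac1K,\frac{l^2s}L\Big\}e^{-Ch/s}$$

*is at most $e^{-s}$.*

*Proof* Put $\mu=\min\{1/K,l^2s/L\}$. A feasible output has $d_0(x)^2\ge\mu$ and $d_{q+1}(x)=0$. Hence $d_{t+1}(x)^2\le\mu\le d_t(x)^2$ for some $t\le q$.

By (4), the support of $x$ is a member of $\mathcal I(V_{t+1})$ together with at most $4s/L$ further indices. There are at most $(n+1)^k\le e^{2kL}$ sets of at most $k$ indices. For each fixed $t$, the possible supports thus form an $\mathcal F_t$-measurable family of size at most $e^u$, where $u=C_0h+8s$.

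Apply (6) for every $t\le q$. Except with probability $2Te^{-u}\le e^{-s}$, we obtain $\|Xx\|^2\ge\|G_tx\|^2\ge(s/16)e^{-16u/s}\mu$. ∎

When $s\ll T$ this bound is too small by a factor of up to $(T/s)\log(eT/s)$. To recover that factor, we show that the candidates that look good on the revealed data lie close to a few subspaces.

**Theorem 2** *There are absolute constants $c,C_1>0$ such that the following holds. Suppose $s=T-q\ge C_1h$. The probability that a given $q$-product method returns a feasible point of (1) with*

$$x^\top Qx<c\,\sigma^2\min\Big\{\frac s{TK},\ \frac{l^2s\log(eT/s)}L\Big\}\tag{7}$$

*is at most $e^{-s/2}$.*

*Proof* We take $C_1$ large. Since $h\ge K+L$, this makes $s/K$, $s/L$ and $n$ large. For $0\le t\le q$ define

$$\theta_t=\frac{s_t}T,\qquad k_t=\frac{T\log(e/\theta_t)}{200L}\ge1,\qquad \mu_t=\min\Big\{\frac1K,\frac{l^2k_t}4\Big\}.$$

The function $\theta\log(e/\theta)$ increases on $(0,1]$. Hence $\theta_t\mu_t$ is at least $1/800$ times the minimum in (7). Also $\mu_t\le2\mu_{t-1}$ for $t\ge1$. If the output $x$ is feasible and $t$ is the first index with $d_{t+1}(x)^2\le\mu_t$, then

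$$d_{t+1}(x)^2\le\mu_t\le2d_t(x)^2.\tag{8}$$

As $8Te^{-s}\le e^{-s/2}$, it suffices to prove the following for each fixed $t$:

> Except with probability $8e^{-s}$, every $x\in\mathcal E$ satisfying (8) has $\|Xx\|^2\ge cs_t\mu_t$.

We drop the index from $\theta_t,k_t,\mu_t$. Let $\bar\theta$ be a small absolute constant, determined in case (b).

*Case (a): $\theta\ge\bar\theta$.* By (4) and (8), the supports belong to an $\mathcal F_t$-measurable family of size at most $e^{C_0h+2kL}\le e^u$, where $u=s_t+2kL$. The ratio $u/s_t$ is bounded in terms of $\bar\theta$. The assertion follows from (6) and (8).

*Case (b): $\theta<\bar\theta$.* We proceed in three steps.

*Step 1: dividing the candidates into classes.* Apply (6) at time $0$ to all supports of size $K$, with $u=KL+T$. Except with probability $2e^{-T}$, every $x\in\mathcal E$ satisfies

$$\|Xx\|\ge\tfrac14e^{-8}n^{-8K/T}\sqrt T\,\|x\|_\Sigma\ge\sqrt T\,\|x\|_\Sigma/n.$$

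We need only consider points with $\|Xx\|^2\le s_t\mu$. Those that satisfy (8) then belong to the $\mathcal F_t$-measurable set

$$\mathcal X=\{x\in\mathcal E:\ d_{t+1}(x)^2\le\mu,\ \ \rho_t(x)^2\le s_t\mu,\ \ \|x\|_\Sigma\le n\sqrt\mu\}.$$

Write $d_t(y)^2=d_{t+1}(y)^2+\phi(y)^2$, where $\phi$ is an $\mathcal F_t$-measurable linear functional with $|\phi(y)|\le\|y\|_\Sigma$. Divide $\mathcal X$ into classes according to the set $I\in\mathcal I(V_{t+1})$ from Lemma 1 and the integer $\lfloor\phi(x)/\sqrt\mu\rfloor$. There are at most $(2n+1)e^{C_0h}\le e^{s_t/2}$ classes.

If $y$ is the difference of two points in one class, then $\rho_t(y)^2\le4s_t\mu$ and $d_t(y)^2\le5\mu$. For an $\mathcal F_t$-measurable choice of such a $y$, Lemma 3(i) gives

$$\mathbb E\big[\|Xy\|^2\mid\mathcal F_t\big]=\rho_t(y)^2+s_td_t(y)^2\le9s_t\mu.\tag{9}$$

*Step 2: each class is close to a subspace.* Put $\delta=\theta^{1/3}\sqrt\mu$. Let $\mathcal B\in\mathcal F_t$ be the event that some class is not within $\Sigma$-distance $\delta$ of any subspace of dimension at most $K$. We claim that $\mathbb P(\mathcal B)\le2e^{-T}$.

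Let $m=\lceil K/k\rceil\le K$. On $\mathcal B$ we can successively choose $x_0,\dots,x_m$ in one class so that $y_i=x_i-x_0$ satisfies

$$\operatorname{dist}_\Sigma\big(y_i,\operatorname{span}\{y_1,\dots,y_{i-1}\}\big)>\delta,\qquad i=1,\dots,m.$$

All sets involved are semialgebraic in $V_t$, $V_{t+1}$ and $\Pi_tX$. These choices, and those in Step 3, can therefore be made $\mathcal F_t$-measurably.

The points $x_i$ share the set $I$, and each has at most $\min\{k,K\}$ further indices. Their joint support thus has size at most $K+(m+1)\min\{k,K\}\le4K$.

Apply Lemma 2 to $X\Sigma^{-1/2}$ restricted to each space $\Sigma^{1/2}\mathrm R^J$ with $|J|=4K$, using $u=4KL+T$. By a union bound and eigenvalue interlacing, there is an event $\Omega$ of probability at least $1-e^{-T}$ on which

$$\operatorname{vol}(Xy_1,\dots,Xy_m)\ge(\sqrt T/4)^me^{-4-16KL/T}\operatorname{vol}(\Sigma^{1/2}y_1,\dots,\Sigma^{1/2}y_m)\tag{10}$$

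for all $m$-tuples with joint support of size at most $4K$. Here $\operatorname{vol}$ is the $m$-dimensional volume of the spanned parallelepiped.

For our tuple, the volume on the right exceeds $\delta^m$. By (9) and Markov's inequality, $\sum_i\|Xy_i\|^2\le18ms_t\mu$ with conditional probability at least $1/2$. In that case, Hadamard's inequality and the arithmetic–geometric mean inequality bound the left side of (10) by $(18s_t\mu)^{m/2}$. If $\Omega$ also occurs, then

$$\theta^{1/3}\sqrt\mu=\delta\le C\sqrt{\theta\mu}\,e^{16kL/T}=C\sqrt{\theta\mu}\,(e/\theta)^{0.08}\le C\theta^{0.42}\sqrt\mu.$$

This is impossible for small $\bar\theta$. Therefore $\mathbb P(\mathcal B)/2\le\mathbb P(\Omega^c)$, which proves the claim.

*Step 3: counting the supports again.* Outside $\mathcal B$, choose for each class a subspace $E$ as in Step 2. Write a point $x$ of the class that satisfies (8) as $x=p+y$, with $p\in E$ and $\|y\|_\Sigma\le\delta$. For small $\bar\theta$ we have $d_t(p)\ge\sqrt{\mu/2}-\delta\ge\sqrt\mu/2$. Applying (6) to the subspaces $E$ with $u=s_t$ gives

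$$\|G_tp\|\ge\tfrac18e^{-8}\sqrt{s_t\mu}.\tag{11}$$

Now apply Lemma 1 to $E$. By (4), the support $S$ of $x$ is a member of $\mathcal I(E)$ together with at most $4\delta^2/l^2\le\theta^{2/3}k$ further indices. Hence $y$ lies in a subspace $E+\mathrm R^S$ of dimension at most $2K$, taken from an $\mathcal F_t$-measurable family of size at most

$$\exp\big(s_t/2+C_0h+2\theta^{2/3}kL\big)\le e^u,\qquad u=2\theta^{2/3}T\log(e/\theta)\ge s_t.$$

The upper bound in (6) yields

$$\|G_ty\|\le2(\sqrt{s_t}+\sqrt u)\delta\le5\,\theta^{1/6}\sqrt{\log(e/\theta)}\,\sqrt{s_t\mu}.\tag{12}$$

For small $\bar\theta$, the right side of (12) is at most half that of (11). Thus $\|Xx\|\ge\|G_tx\|\ge c\sqrt{s_t\mu}$. The four exceptional events have total probability at most $8e^{-s}$. ∎

*Remark 2* Theorem 2 applies to any run of the ALPA method within the stated budget, for any penalty and multiplier rules. Exact optimization of the weights on the final support, as in the end game strategy of [1], costs at most $K$ further products.

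By a union bound, the conclusion also holds, except with probability $e^{-cs}$, for the best of $e^{s/4}$ independent restarts with $q$ products each. The same is true for a method that is given $s/2$ arbitrary bits of information about $Q$, such as a rounded value of $\|Q\|$ for its step size.

### 4.2 Upper bounds

**Theorem 3** *Under Assumption 1, staged selection uses at most $L$ products and, with high probability, returns a feasible point with*

$$x^\top Qx\le\sigma^2\max\{10e^{-\alpha/40}/K,\ 480\,l^2T/L\}.$$

*Proof* Except with probability $e^{-cT}$ we have $\nu_0^2\le2T/K$. At stage $i$, the columns in $J_i$ are independent of $Xx^{i-1}$. Their components along this vector are the numbers $\xi_j$, which are thus independent standard Gaussians. The expected number in the required interval is $n^{1/2-o(1)}$, while $b\le n^{1/3}$. So step (2) fails with probability at most $\exp(-n^{0.4})$.

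The orthogonal components are independent of the $\xi_j$. Their sum over $S_i$ has squared norm at most $2bT\le2b^2L$, except with probability $e^{-cT}$. Since $B\le L\le T$, all these estimates hold together with high probability.

With $a=w_ib\sqrt L$ and $\nu_i=\|Xx^i\|$, they give

$$\nu_i^2\le\nu_{i-1}^2-2a\nu_{i-1}+6a^2.$$

If $a=\nu_{i-1}/6$, the right side is $\frac56\nu_{i-1}^2$. Otherwise $w_i=l$ and $\nu_{i-1}\le6a$, and it is at most $30a^2$. By induction,

$$\nu_i^2\le\max\{(5/6)^i\,2T/K,\ 30\,l^2b^2L\}.\tag{13}$$

It follows that the total added weight satisfies

$$\sum_{i=1}^Bbw_i\le Bbl+\frac{\sqrt{2T/K}}{6\sqrt L}\sum_{i\ge0}(5/6)^{i/2}\le\frac16+2\sqrt{2/\alpha}\le\frac13.$$

Hence $\mathbf 1^\top x^B\in[1/2,5/6]$, and normalization multiplies the weights by a factor between $1$ and $2$. The resulting weights lie in $[l,1]$. They are carried by at most $2K/3$ assets, all with $R_j\ge r$, so the output is feasible. The bound follows from (13), $b\le2T/L$ and $(5/6)^B\le1.2e^{-\alpha/40}$. ∎

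For the completion method we need a residual to be cancelled by equal weights. We use a second moment argument of the kind used in Gaussian vector balancing [19].

**Lemma 4** *Let Assumption 1 hold, and let $w>0$ and $40T/L\le m\le K$. Let $y\in\mathrm R^T$ be independent of the columns in $J_*$, with $\|y\|\le\sigma wm\sqrt L/10$. With high probability, some $J\subseteq J_*$ with $|J|=m$ satisfies*

$$\|y+wX\mathbf 1_J\|^2\le2\sigma^2w^2mTv,\qquad v=e^{-mL/(40T)}.$$

*Proof* Let $\hat y$ be a unit vector with $y=\|y\|\hat y$. Keep the indices $j\in J_*$ with

$$\big|\langle X_j,\hat y\rangle+\|y\|/(wm)\big|\le n^{-1/20}.$$

Each is kept with probability at least $n^{-1/20-1/200-o(1)}$. With high probability, we can therefore form $m$ disjoint groups of $N=\lceil\sqrt n\rceil$ kept indices. If $J$ contains one index from each group, the component of $y+wX\mathbf 1_J$ along $\hat y$ has square at most $w^2m^2n^{-1/10}\le w^2mTv$.

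The components orthogonal to $\hat y$ remain independent standard Gaussians. Let $Y_J$ be their sum over $J$ divided by $\sqrt m$, and let $Z$ count the sets $J$ with $\|Y_J\|^2\le v(T-1)$. By scaling, each such event has probability

$$p\ge v^{T/2}\,\mathbb P(\chi^2_{T-1}\le T-1)\ge\tfrac12n^{-m/80}.$$

If $|J\cap J'|=i$, then $Y_J$ and $Y_{J'}$ have correlation $\gamma=i/m$. For $\gamma\le1/2$, on the two events the ratio of their joint density to the product density is at most

$$(1-\gamma^2)^{-T/2}e^{\gamma T}\le e^{2\gamma T}\le n^{i/20}.$$

For $\gamma>1/2$ we have $1/p\le n^{i/20}$ when $n$ is large. In both cases the two events occur together with probability at most $p^2n^{i/20}$. Thus

$$\mathbb EZ^2/(\mathbb EZ)^2\le(1+n^{1/20}/N)^m\to1,$$

and $Z>0$ with high probability. ∎

**Theorem 4** *There are absolute constants $C,C_2$ such that the following holds. Let Assumption 1 hold with $l>0$, and suppose that*

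$$L\le q\le T-L,\qquad \alpha\ge C_2\log\frac{eT}{s\,lK}.\tag{14}$$

*With high probability, the completion method returns a feasible point with $x^\top Qx\le C\sigma^2l^2s\log(eT/s)/L$.*

*Proof* For large $C_2$, condition (14) gives $m\le K/3$ and $2.4e^{-\alpha/40}\le30(lK)^2/\alpha$. The second term in (13) is therefore the larger one at $i=B$, and

$$\|Xx^B\|\le\sqrt{30}\,lb\sqrt L\le lm\sqrt L/10.$$

Lemma 4 applies with $y=Xx^B$ and $w=l$, and our choice of $m$ gives $v\le s/T$. Since $\rho_q(z)\le\|Xz\|$ for all $z$, the minimizer satisfies $\rho_q(\bar x)^2\le2l^2ms$.

The point $\bar x$ is $\mathcal F_q$-measurable, and $d_q(\bar x)^2\le l^2m$ because $x^B\in V_q$. Lemma 3(i) gives $\|G_q\bar x\|^2\le2sl^2m$ with high probability. Hence $\bar x^\top Q\bar x\le4l^2ms/T$.

Finally, $\|\bar x\|_0\le K$ and $\mathbf 1^\top\bar x\in[1/2,1]$. Normalization gives a feasible point and increases the variance by a factor of at most $4$. ∎

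**Corollary 1** *Let Assumption 1 and (14) hold, with $l>0$ and $q\le T-C_1h$. The least variance that a $q$-product method can attain with high probability is given by (3), up to absolute constant factors.*

*Proof* By (14), $l^2T\log(eT/s)/L\le l^2K\le1/K$. The minimum in (7) is thus its second term. Apply Theorems 2 and 4. ∎

For example, take $T=\lfloor n^{1/3}\rfloor$, $K=\lfloor T/\sqrt L\rfloor$ and $l=1/(2K)$. The size conditions then hold for all budgets from $L$ to $T-C_1h=(1-o(1))T$.

## 5 Comparison with the optimal value

We now isolate the cost of the minimum transaction levels.

**Theorem 5** *Let Assumption 1 hold and put $v^*=10\sigma^2e^{-\alpha/40}/K$. Fix $a\in(0,1/2]$ and $\eta\in(0,1)$. Each of the following statements holds with high probability.*

(i) *The optimal value of (1) is at most $v^*/5$.*

(ii) *If $l=0$, staged selection reaches the value $v^*$ with at most $\log n$ products.*

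(iii) *Suppose $l=a/K$, $\alpha\to\infty$ and $K\log L+L=o(T)$. Any given method with at most $(1-\eta)T$ products returns no feasible point of value below $e^{\alpha/50}v^*$.*

(iv) *Suppose $l=a/K$ and $K=\lfloor T/8\rfloor$. Any given method with at most $T/2$ products returns no feasible point of value below $n^{1/400}v^*$.*

*Proof* For (i), apply Lemma 4 with $y=0$, $m=K$ and $w=1/K$. The portfolio $\mathbf 1_J/K$ is feasible. Statement (ii) follows from Theorem 3.

In (iii) we have $h=o(T)$. Theorem 2 gives the lower bound $c\eta a^2\sigma^2/(\alpha K)$, which exceeds $e^{\alpha/50}v^*=10\sigma^2e^{-\alpha/200}/K$ for large $\alpha$.

In (iv) we have $s\ge4K$ and $h/s\le C\log L$. For large $n$, Theorem 1 gives the lower bound $\sigma^2/(KL^C)$. On the other hand, $\alpha\ge L/9$, so $v^*\le10\sigma^2n^{-1/360}/K$. ∎

Since $T$ products determine $Q$, reaching $v^*$ in the regime of (iii) takes $(1-o(1))T$ products. On the same data, $\log n$ products suffice once the transaction levels are removed.

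## 6 Conclusion

For Gaussian data with any covariance $\Sigma\succeq\sigma^2I$, minimum transaction levels put a floor under the variance reachable with at most $T-C_1h$ gradients. For independent assets, under the conditions of Corollary 1, the floor has the exact order (3). In the regimes of Theorem 5 it lies far above the optimum. Staged selection shows the mechanism: the levels forbid the ever smaller hedging positions by which a gradient method would reduce the variance.

The results concern the sample variance, which is the objective of (1), and they count products with $Q$. They do not restrict methods that read all of $Q$ or use at least $T$ products in one run. The constants have not been optimized and give no numerical prediction for the instances in [1]. Whether a polynomial-time method with full access to $Q$ can reach variance $o(\sigma^2l^2T/\log n)$ in these regimes remains open.
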